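# Exact locking ranges reveal the limits of entrainment by strong electrical synapses in quadratic integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact firing rate equations describe how electrical synapses generate a rhythm in networks of quadratic integrate-and-fire (QIF) neurons, but they do not display which neurons follow it. We determine this for globally coupled networks with instantaneous chemical synapses and symmetric reset at infinity. For a synchronous population we obtain the locking ranges of a driven neuron exactly, at all coupling strengths. At strong electrical coupling $g$ their edges form a hydrogen-like series. We prove that these ranges govern heterogeneous networks of any size for all times, provided the currents and initial voltages are concentrated on average. Two sharp limits follow. First, on every limit cycle of the firing rate equations with Lorentzian half-width $\Delta$, the fraction of unentrained neurons is asymptotic to $128\Delta/(15\pi g^2)$ as $g\to\infty$ with the other parameters fixed. Second, $N\gg1$ neurons with currents at the Lorentzian quantiles, fixed positive mean current, fixed chemical coupling and bounded initial voltages lock completely at $g\sim\sqrt{36N\Delta/(5\pi)}$. Inhibition proportional to $g$ lowers this threshold, and we find the optimal proportion. Lower bounds of the same orders hold for arbitrary initial states.

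## I. Introduction

Gap junctions pull the voltages of neurons together and are a common source of neuronal synchrony. Building on [2,3], Pietras, Devalle, Roxin, Daffertshofer and Montbrió [1] derived exact firing rate equations (FRE) for QIF networks with electrical coupling $g$, chemical coupling $J$, and Lorentzian currents of half-width $\Delta$. In their account a rhythm appears at a supercritical Hopf bifurcation and recruits further neurons as $g$ grows. For $g/\sqrt\Delta\to\infty$ the network acts as one neuron. Here we ask how far this last conclusion can be pushed: how many neurons escape the rhythm, and what coupling is needed before none does?

Later work extended the FRE to asymmetric spikes [4] and other distributions of currents [5]. It concerns the macroscopic rhythm, whose robustness to heterogeneity was also studied in [7,8]. The closest result on individual neurons is that of Clusella, Pietras and Montbrió [6]. For weak coupling and weak heterogeneity they reduced the network to a Kuramoto model with phase lag

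$$\alpha=\arctan\frac{J}{\pi g}.\tag{1}$$

That reduction does not reach strong coupling. To our knowledge, neither the locking ranges nor the threshold for complete locking were known there.

We compute the locking ranges of the synchronous state for all $g>0$ and all $J$. We then prove that they persist in nearly synchronous networks, even when a minority of neurons have arbitrarily distant currents and act back on the rest. This gives lower bounds, with sharp constants, on the unentrained fraction and on the coupling required for complete locking.

Several of our tools are known. The correspondence between locking ranges and spectral gaps goes back at least to [9]; see [10] for theta neurons. We treat singular inputs with the quasi-derivatives of [11]. The odd Coulomb potential has been studied in the principal value sense [12–14] and by passing around its pole [15]. We claim no novelty for Theorem 1(b) as a statement about that operator. The use of periodic potentials analytic in a half-plane follows Gasymov [16].

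Section II defines the network. Section III gives the locking ranges of the synchronous state, and Section IV applies them to heterogeneous networks. Section V discusses the results. The proofs are in Appendices A–D.

## II. QIF networks with electrical and chemical synapses

In units of the membrane time constant, the network of [1] is

$$\dot V_j=V_j^2+\eta_j+g(v-V_j)+Jr,\qquad g>0,\tag{2}$$

with reset from $+\infty$ to $-\infty$. Here $v=\langle V_j\rangle$, and $r$ is the population firing rate. Brackets denote the average over $N$ neurons or over a continuum. We always assume that $\langle|\eta_j|^{1/2}\rangle$ and $\langle\log(1+|V_j(0)|)\rangle$ are finite.

In a finite or synchronous network, $v$ has a pole at each spike. In keeping with the symmetric reset, we integrate these poles as principal values. To make this precise, let $Q$ stand for $\int_0^t(gv+Jr)$ and write $V=-\dot\psi/\psi=Q+\chi/\psi$. A neuron with current $\eta$ then obeys

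$$\dot\psi=-Q\psi-\chi,\qquad \dot\chi=(\eta+Q^2-gQ)\psi+(Q-g)\chi,\tag{3}$$

with $\psi(0)=1$ and $\chi(0)=V(0)$. This system is well posed for $Q\in L^2_{\rm loc}$.

Spikes are the zeros of $\psi$. They are isolated sign changes, because $(\psi e^{\int Q})^{\cdot}=-\chi e^{\int Q}$. Let $S_j(t)$ count the spikes of neuron $j$ in $(0,t]$. A *solution* of the network is a function $Q\in L^4_{\rm loc}[0,\infty)$ such that, almost everywhere,

$$Q=\langle \ell_j\rangle,\qquad \ell_j=-g\log|\psi_j|+JS_j.\tag{4}$$

Between the spikes of a finite network this is Eq. (2). Our results hold for every solution, so we do not need uniqueness. A *test neuron* obeys Eq. (3) but does not contribute to Eq. (4).

We use three elementary properties.

* *Comparison.* The angular velocity of $(\psi,\chi)$ increases with $\eta$. Hence $\eta_i\le\eta_j$ implies $S_i\le S_j+1$.
* *Scaling.* Dividing time by $h$ multiplies $V,Q,g,J$ by $h$, and $\eta$ by $h^2$.
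* *Shift.* Eq. (3) is invariant under $(Q,\chi)\to(Q-c,\chi+c\psi)$. Thus a solution can be restarted from its voltages at almost every time.

For Lorentzian currents with center $\bar\eta$ and half-width $\Delta>0$, the FRE of [1] are

$$\dot r=\Delta/\pi+2rv-gr,\qquad \dot v=v^2+\bar\eta-\pi^2r^2+Jr.\tag{5}$$

Their orbits with $r>0$ are solutions in the above sense. To see this, take Lorentzian initial voltages, independent of the currents. For each $\eta$ the voltage stays Lorentzian, with some center $y$ and half-width $x$ [1,2]. Poisson's formula for $-\log\psi$, as a function of $V(0)$, shows that $-\log|\psi|+i\pi S$ has mean $\int_0^t(y+ix)$. Averaging over $\eta$ as in [1] gives Eq. (4). The total voltage distribution is Lorentzian with center $v$ and half-width $\pi r$.

## III. Locking ranges of the synchronous state

Identical neurons with current $\eta_0=\Omega^2\ge0$ have the synchronous solution

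$$V_*(t)=-\Omega\cot\Omega t\quad(\Omega>0),\qquad V_*(t)=-1/t\quad(\Omega=0).$$

The first has period $T=\pi/\Omega$. The second is a single population spike, and by scaling it describes the limit $g^2/\eta_0\to\infty$. For a test neuron, $\phi=e^{gt/2}\psi$ satisfies

$$\ddot\phi+\Big[\eta-\frac{g^2}{4}+gV_*(t)+J\sum_k\delta(t-t_k)\Big]\phi=0,\tag{6}$$

where $t_k$ are the population spike times and the equation is understood through Eq. (3).

**Theorem 1.** *Let $g>0$, $J\in\mathbb R$, and let $\alpha$ be given by Eq. (1).*

*(a) For $\eta_0>0$, the monodromy matrix of Eq. (6) has trace*

$$D(\eta)=2\,{\rm Re}\Big[(1-i\tan\alpha)\cos\Big(T\sqrt{\eta-g^2/4+ig\Omega}\Big)\Big].\tag{7}$$

*For $n\ge1$, let $\mathcal T_n$ be the component of $\{|D|>2\}$ containing $n^2\eta_0+g^2(1-n^{-2})/4$. Let $\mathcal T_0$ be the component unbounded below. A test neuron fires on average $n$ spikes per period if and only if $\eta$ lies in the closure of $\mathcal T_n$.*

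*(b) For $\eta_0=0$, put $\mathcal T_n=(e_n,e_{n+1})$, where $e_0=-\infty$ and*

$$e_n=\frac{g^2}{4}\left[1-\frac{1}{(n-\frac12-\alpha/\pi)^2}\right],\qquad n\ge1.\tag{8}$$

*A test neuron with $\eta\in\mathcal T_n$ that is at its stable rest state at $t=-\infty$ fires exactly $n$ spikes and returns to rest.*

We call $\mathcal T_n$ the $n$th *locking range*. In both cases $\eta_0\in\mathcal T_1$.

For weak coupling, expanding Eq. (7) puts the edges of $\mathcal T_1$ at $\eta_0+g\Omega(-\tan\alpha\pm\sec\alpha)$. This is the locking range of the Kuramoto model in [6]. At moderate coupling the two differ considerably. For $g=3$, $\eta_0=1$ and $J=0$, the phase model gives $(-2,4)$, while Eq. (7) gives approximately $(-6.50,3.39)$.

Eq. (8) is a Rydberg series, since the population spike acts on the neuron as a Coulomb potential in time. Chemical coupling enters only through the quantum defect $\frac12+\alpha/\pi$. Without chemical coupling,

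$$\mathcal T_1=\Big(-\frac34g^2,\ \frac5{36}g^2\Big).\tag{9}$$

Strong gap junctions therefore tolerate a deficit of current $27/5$ times larger than the excess they tolerate.

## IV. Analysis of heterogeneous networks

### A. Persistence of the locking ranges

We now scale time so that $g=1$. Fix $\eta_0\ge0$ and $J_0,a\in\mathbb R$, and let $\mathcal T_n$ be the locking ranges for the parameters $(\eta_0,J_0)$. The distance of a network from synchrony is measured by

$$\mathcal E=|J-J_0|+\big\langle|\eta_j-\eta_0|^{1/2}\big\rangle+\big\langle\log(1+|V_j(0)-a|)\big\rangle.\tag{10}$$

Small $\mathcal E$ places no bound on individual currents or voltages. Let $S(t)$ be the spike count of the *reference neuron*, a test neuron with current $\eta_0$ and initial voltage $a$.

**Theorem 2.** *Let $K\subset\mathcal T_n$ be a compact interval, and let $\eta_-<\inf\mathcal T_1$ and $\eta_+>\sup\mathcal T_1$. There are constants $\varepsilon,\gamma,C>0$ such that every finite or infinite network with $\mathcal E\le\varepsilon$ has a solution for all $t\ge0$. In every such solution, each neuron or test neuron satisfies, for all $t\ge0$,*

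$$\begin{aligned}
|S_j(t)-nS(t)|&\le C&&\text{if }\eta_j\in K,\\
S_j(t)&\ge(1+\gamma)S(t)-C&&\text{if }\eta_j\ge\eta_+,\\
S_j(t)&\le(1-\gamma)S(t)+C&&\text{if }\eta_j\le\eta_-.
\end{aligned}$$

The next bound is less precise, but requires no closeness to synchrony.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any $g>0$ and $J$, put $\Lambda=g+|J|+\langle|\eta_j|^{1/2}\rangle$. In every solution, a neuron or test neuron with $\eta<-C\Lambda^2$ fires at most once.*

### B. Sharp limits for Lorentzian currents

We restore $g$ and consider sequences of parameters with

$$\Delta/g^2\to0,\qquad \bar\eta/g^2\to\eta_0\in[0,\infty),\qquad J/g\to J_0\in\mathbb R.\tag{11}$$

This includes both limits discussed in [1], namely $\Delta\to0$ with $\bar\eta\ge0$, and $g\to\infty$. Write $(\eta_0-d_-,\eta_0+d_+)$ for the range $\mathcal T_1$ with electrical coupling $1$ and parameters $(\eta_0,J_0)$.

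**Corollary 1.** *Along a sequence (11), choose any nonconstant periodic orbits of Eqs. (5) with $r>0$. Eventually the neurons with current $\bar\eta$ fire at a positive rate. The fraction of neurons firing at a different rate is*

$$\frac{\Delta}{\pi g^2}\Big(\frac1{d_-}+\frac1{d_+}+o(1)\Big).\tag{12}$$

Let $g\to\infty$ within the oscillatory region of [1], with $\bar\eta,J,\Delta$ fixed. Then Eq. (9) gives $d_-=3/4$ and $d_+=5/36$, and the unentrained fraction is asymptotic to

$$\frac{128}{15\pi}\,\frac{\Delta}{g^2}.\tag{13}$$

A finite network can entrain all its neurons. Call it *completely locked* if every neuron fires infinitely often and all differences $S_i-S_j$ are bounded. We use the Lorentzian quantiles customary in simulations [2],

$$\eta_j=\bar\eta+\Delta\tan\frac{\pi(2j-N-1)}{2(N+1)},\qquad j=1,\dots,N.\tag{14}$$

**Corollary 2.** *Consider networks with currents (14) and $\bar\eta>0$, along a sequence (11) with $N\Delta/(\pi g^2)\to\lambda\in(0,\infty)$. Suppose that $\langle\log(1+|V_j(0)|/g)\rangle\to0$. If $\lambda<\min(d_-,d_+)$, then for large $N$ every solution is completely locked. If $\lambda>\min(d_-,d_+)$, then for large $N$ none is.*

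For fixed $\bar\eta>0$, $J$ and $\Delta$, and bounded initial voltages, the threshold is therefore

$$g_c\sim\sqrt{\frac{36\,N\Delta}{5\pi}}.\tag{15}$$

For $N=10^4$ and $\Delta=1$ this expression is about $151$. By comparison, the Hopf threshold in [1] is about $1.8$ for $\bar\eta=1$ and $J=0$.

No choice of initial state improves the orders in Eqs. (13) and (15). Fix $\bar\eta$ and $\Delta$, and apply Theorem 3. In the infinite network, a fraction at least $c\Delta/(g+|J|)^2$ of the neurons fires at most once, when $g$ is large. In the network (14), with $N$ large, all neurons can fire repeatedly only if $g+|J|\ge c\sqrt{N\Delta}$. Here $c>0$ is an absolute constant.

### C. The optimal amount of chemical coupling

Let $\eta_0=0$, and let $J$ grow in proportion to $g$. With $\nu=\frac12-\alpha/\pi\in(0,1)$, Eq. (8) gives

$$d_-=\frac14\Big(\frac1{\nu^2}-1\Big),\qquad d_+=\frac14\Big(1-\frac1{(1+\nu)^2}\Big).$$

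The first decreases with $\nu$ and the second increases. Excitation thus raises the threshold for complete locking, whereas moderate inhibition lowers it. The two quantities are equal when $\nu(1+\nu)=(1+\sqrt3)/2$, that is, at $J\approx-3.59\,g$. Hence

$$\max_{J_0}\ \min(d_-,d_+)=\frac{\sqrt{2\sqrt3-3}}{4}\approx0.1703,\tag{16}$$

compared with $5/36\approx0.1389$ for $J_0=0$. In the setting of Corollary 2 with $\eta_0=0$, inhibition can reduce $g_c^2$ by about 18%, and no fixed ratio $J/g$ does better.

## V. Conclusion and discussion

We have made quantitative the statement in [1] that a strongly coupled network acts as one neuron. On the limit cycles of the FRE it fails for exactly the fraction (12), to leading order. In finite networks started near synchrony, it holds for all neurons only beyond the threshold of Corollary 2.

Onset of the rhythm and complete locking respond differently to inhibition. Inhibition delays the Hopf bifurcation [1], but it can advance complete locking. The obstacle to locking is an extra spike of the fastest neurons, and inhibition suppresses that spike. This is an exactly solvable instance of the complementary roles of the two kinds of synapse emphasized in [7].

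The results concern global coupling, instantaneous synapses and reset at infinity. We have not treated finite spike thresholds or estimated the rate of convergence in Eqs. (12) and (15). For finite networks started far from synchrony, we have proved the lower bound only up to its constant.

## Appendix A: Derivation of the locking ranges

### Passage through a spike

Near a population spike at $t=0$ we have, up to a constant,

$$Q=-g\log|u(t)|+J\mathbf 1_{t>0},$$

where $u=\sin\Omega t$ or $u=t$. By the shift property, the term $J\mathbf 1_{t>0}$ amounts to replacing $\chi(0)$ by $\chi(0)+J\psi(0)$. The matrix that transfers $(\phi,\dot\phi)$ across the spike therefore has the form $M_J=M_0+JM_1$, with $M_0,M_1$ real. This also holds for complex $J$.

For $J=i\pi g$, the function $Q$ is, up to a constant, the limit of $-g\log u(t+is)$ as $s\downarrow0$. The convergence holds in $L^2$ and pointwise away from the spike. Solutions of Eq. (3) depend continuously on $Q\in L^2$. Hence $M_{i\pi g}$ equals the matrix $M_\uparrow$ obtained by continuing solutions of

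$$\ddot\phi+(\eta-g^2/4+gV_*)\phi=0$$

analytically above the pole. For real $J$ it follows that

$$M_J={\rm Re}\big[(1-i\tan\alpha)M_\uparrow\big].\tag{A1}$$

### Proof of Theorem 1(a)

The function $V_*$ is analytic and $T$-periodic in the upper half-plane. The trace of $M_\uparrow$ over one period can therefore be computed on any horizontal line there. As ${\rm Im}\,t\to\infty$ we have $V_*\to i\Omega$, so this trace is $2\cos\big(T\sqrt{\eta-g^2/4+ig\Omega}\big)$. Eq. (A1) gives Eq. (7).

Let $F$ be the period map of the angle of $(\psi,\chi)$, lifted to $\mathbb R$, after shifting $Q$ back by $J$. The mean number $w(\eta)$ of spikes per period is the rotation number of $F$ in units of $\pi$. It is continuous in all parameters and nondecreasing in $\eta$. It is an integer exactly when the monodromy has a real eigenvector, that is, when $|D|\ge2$.

If $|D|=2$ and $w=n$, then $F(\theta)-\theta-n\pi$ does not change sign. Since $F$ increases strictly with $\eta$, we have $w\ne n$ on one side of such a point. Thus the interior of the interval $\{w=n\}$, when nonempty, is a component of $\{|D|>2\}$.

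At $\eta=n^2\eta_0+g^2(1-n^{-2})/4$, the square root in Eq. (7) equals $n\Omega+ig/(2n)$. Hence $D=2(-1)^n\cosh(gT/2n)$ there, and $w$ is an integer for all $g>0$ and $J$. This integer is continuous in $(g,J)$ and tends to $n$ as $g,J\to0$, so it equals $n$. Finally, $w=0$ for very negative $\eta$ by Theorem 3, which is proved independently in Appendix B. ∎

### Proof of Theorem 1(b)

For $\eta<g^2/4$, put $\kappa=\sqrt{g^2/4-\eta}$ and $\nu=g/(2\kappa)$. The stable rest voltage is $g/2-\kappa$. For $t<0$, the solution starting from rest is a multiple of the Whittaker function $W_{\nu,1/2}(-2\kappa t)$.

We use the asymptotics $W_{\nu,1/2}(z)\sim e^{-z/2}z^\nu$, valid in closed subsectors of $|\arg z|<3\pi/2$ [17]. It may be differentiated there. Normalize $\phi\sim e^{\kappa t}|t|^\nu$ at $-\infty$. Continuation above the pole multiplies this asymptotic form by $e^{-i\pi\nu}$. Eq. (A1) then gives

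$$\phi(t)=\Big[\frac{\cos(\pi\nu+\alpha)}{\cos\alpha}+o(1)\Big]e^{\kappa t}t^\nu,\qquad t\to+\infty.\tag{A2}$$

When the cosine is nonzero, the neuron returns to rest. Its number of spikes $Z$ then satisfies $(-1)^Z={\rm sign}\cos(\pi\nu+\alpha)$.

For an integer $\nu=n\ge1$, the solution is a multiple of $te^{\kappa t}L^{(1)}_{n-1}(-2\kappa t)$, where $L^{(1)}_{n-1}$ is a Laguerre polynomial [17]. This function vanishes at $t=0$, so it solves Eq. (6) for every $J$. It has exactly $n$ real zeros.

The rest voltage increases with $\eta$, so by comparison $Z$ is nondecreasing in $\nu$. Thus $Z\in\{n-1,n\}$ for $n-1<\nu<n$. The parity of $Z$ places its jump at $\nu=n-\frac12-\alpha/\pi$. Since $\eta=g^2(1-\nu^{-2})/4$, this is Eq. (8). ∎

## Appendix B: Estimates for arbitrary input

Here $\|\cdot\|_p$ denotes the $L^p$ norm on the time interval under consideration.

**Lemma 1.** *Let $g\le1$ and $\|Q\|_4\le M$ on $(0,L)$. Put $\mu=1+|\eta|^{1/2}$, and write a nonzero solution of Eq. (3) as $(\psi,\chi/\mu)=R(\cos\theta,\sin\theta)$.*

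*(a) There is $C=C(L,M)$ such that*

$$S(L)+\big\|\log|\psi|-\log R(0)\big\|_8+\big\|\log(1+|V|)\big\|_1\le C\mu,$$

*where $S$ counts the zeros of $\psi$.*

*(b) Let $\psi(0)=1$, and let $(\eta,V(0),J)$ range over a bounded set. The functions $\ell=-g\log|\psi|+JS$ form a relatively compact subset of $L^4$. They depend continuously on $Q$, and continuously on $(\eta,V(0),J)$ uniformly in $Q$.*

*Proof.* Eq. (3) gives

$$\dot\theta=\mu\sin^2\theta+(2Q-g)\sin\theta\cos\theta+\frac{\eta+Q^2-gQ}{\mu}\cos^2\theta.$$

From this and the corresponding equation for $R$,

$$|\dot\theta|+|\dot R/R|\le C(\mu+Q^2),\qquad \dot\theta\ge\frac\mu2-C(\mu+Q^2)\cos^2\theta.\tag{B1}$$

So $\theta$ and $\log R$ vary by at most $C\mu$. Since $\theta$ crosses the zeros of the cosine only upwards, $S(L)\le C\mu$.

For $s\le1$, let $E_s=\{t:|\cos\theta|\le s\}$. A change of variables gives

$$\int_{E_s}\dot\theta\,dt=\int_{\theta(0)}^{\theta(L)}\mathbf 1_{|\cos\theta|\le s}\,d\theta\le C\mu s.$$

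By Eq. (B1) the left side is at least $\mu|E_s|/2-C\mu s^2$. Hence $|E_s|\le Cs$, and $\log|\cos\theta|$ is bounded in $L^8$. Part (a) follows, since $|V|\le|Q|+\mu/|\cos\theta|$.

For (b), Eq. (B1) makes $\theta$ and $\log R$ equicontinuous. Every sequence thus has a subsequence along which they converge uniformly. The bound on $|E_s|$ shows that the limit has $\cos\theta\ne0$ almost everywhere. Hence $\ell$ converges almost everywhere, and in $L^4$ by (a). By Gronwall's inequality, two sequences whose data differ by quantities tending to zero have the same limits. This gives the continuity statements. ∎

### Proof of Theorem 3

For fixed $t\ge0$, the quantity

$$\omega(h)=h^{3/4}\inf_c\|Q-c\|_{L^4(t,t+h)}$$

is continuous in $h$, vanishes at $h=0$, and is invariant under scaling.

Suppose that $\omega(h)=1$ for some $h\le1/\Lambda$. Scale the window to unit length and apply Lemma 1(a) to $Q-c$. In the scaled variables, each $\ell_j$ lies within $C(g+|J|)\mu_j$ of its time average in $L^4$, and $\langle\mu_j\rangle\le2$. Averaging over $j$ gives $1\le C_1h\Lambda$ in the original variables, with $C_1\ge1$ absolute. Consequently $\omega(h)<1$ for $h=1/(2C_1\Lambda)$ and every $t$.

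Scale time so that this $h$ equals $1$. Suppose that a neuron fires twice. Restrict $\phi=e^{gt/2}\psi$ to the interval between the two spikes and extend it by zero. On that interval Eq. (3) gives

$$(\dot\phi+Q\phi)^{\cdot}=-(\eta-g^2/4)\phi+Q\dot\phi.$$

Multiplying by $\phi$ and integrating,

$$(\eta-g^2/4)\int\phi^2=\int\dot\phi^2+\int Q\,(\phi^2)^{\cdot}.\tag{B2}$$

Take a partition of unity by hat functions $p_i$ supported on unit windows. In $\int Q\,(p_i\phi^2)^{\cdot}$ we may subtract any constant from $Q$. This integral is therefore at most $C\|\phi\|_\infty(\|\phi\|_2+\|\dot\phi\|_2)$ in modulus, with norms on the $i$th window. Use $\|\phi\|_\infty\le\epsilon\|\dot\phi\|_2+C_\epsilon\|\phi\|_2$ with $\epsilon$ small, and sum over $i$. This yields

$$\Big|\int Q\,(\phi^2)^{\cdot}\Big|\le\int\dot\phi^2+C\int\phi^2.$$

Eq. (B2) now gives $\eta\ge-C$, which is $\eta\ge-C'\Lambda^2$ in the original units. ∎

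## Appendix C: Persistence of the locking ranges

Throughout, $g=1$. For $a\in\mathbb R$, let $u_a$ solve $\ddot u+\eta_0u=0$ with $u(0)=1$ and $\dot u(0)=-a$. Let $m_a(t)$ count its zeros in $(0,t]$. The synchronous solution starting at $a$ has voltage and input

$$V_a=-\dot u_a/u_a,\qquad Q_a=-\log|u_a|+J_0m_a.$$

### Finite time intervals

**Lemma 2.** *Given $L$, $A$ and $0<\delta<1$, there is $\rho>0$ with the following property. If $|a|\le A$ and $\mathcal E\le\rho$, then a solution exists on $(0,L)$, and every solution satisfies $\|Q-Q_a\|_4\le\delta$.*

*Proof.* Put $M=1+\sup_{|a|\le A}\|Q_a\|_4$. Let $\mathcal FQ=\langle\ell_j\rangle$, computed from the input $Q$. On the ball of radius $M$ in $L^4$, this map is continuous and compact. Indeed, Lemma 1(b) applies to neurons with bounded data. By Lemma 1(a) and the standing moment assumptions, the remaining neurons contribute arbitrarily little.

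Let $P$ set a function to zero from the moment its $L^4$ norm on $(0,t)$ exceeds $M$. This map is continuous. By Schauder's theorem, $P\mathcal F$ has a fixed point in the ball. By causality, $PQ$ is a fixed point whenever $Q$ is a solution. It thus suffices to show that all fixed points lie within $\delta$ of $Q_a$, because the cutoff is then inactive.

Consider networks with $\mathcal E\to0$ and centers $a_i\to a$. Take fixed points $Q^i$, with cutoff times $\tau_i\to\tau$. Let $\ell^i$ correspond to the data $(\eta_0,a_i,J_0)$ and the input $Q^i$. Then

$$\|\mathcal FQ^i-\ell^i\|_4\to0.$$

To see this, use Lemma 1(b) for neurons whose data are near $(\eta_0,a_i)$, and Lemma 1(a) with Markov's inequality for the others.

By compactness, a subsequence of $Q^i$ converges to some $Q$ that vanishes after $\tau$. On $(0,\tau)$ it satisfies $Q=-\log|\psi|+J_0S$, where $\psi$ and $S$ belong to the neuron $(\eta_0,a)$ driven by $Q$.

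Between the zeros of $\psi$ we have $\dot Q=-\dot\psi/\psi$, and Eq. (3) reduces to $\ddot\psi+\eta_0\psi=0$. At each zero, $\dot\psi=-Q\psi-\chi$ is continuous, because $Q\psi\to0$. Hence $\psi=u_a$ and $Q=Q_a$ on $(0,\tau)$.

In particular $\|Q\|_4\le M-1$. The cutoff is therefore inactive for large $i$, so $\tau=L$ and $Q^i-Q_{a_i}\to0$. ∎

### Attraction inside a locking range

Define the *phase* of a neuron as the angle of $(\psi,-\dot\psi)$. Thus it equals $\arctan V$ plus $\pi$ for each spike fired. The *phase map* sends the phase at time $0$ to the phase at time $s$. It lifts the projective action of a matrix of determinant $e^{-s}$. By Eq. (3), it depends continuously, in $C^1$, on $Q\in L^4$ and on the number $Q(s)$. It is locally Lipschitz in $\eta$. Let $F_{a,s}$ denote the phase map for the input $Q_a$.

**Lemma 3.** *For $\eta\in\mathcal T_n$ there is a continuous function $\Sigma:\mathbb R\to\mathbb R$ such that*

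$$F_{a,s}(\Sigma(a))=\Sigma(V_a(s))+\pi n\,m_a(s)$$

*whenever $V_a(s)$ is finite. For each $A$, the derivative $F'_{a,s}(\Sigma(a))$ tends to zero as $s\to\infty$, uniformly over $|a|\le A$ and $|V_a(s)|\le A$. For $\eta=\eta_0$ one can take $\Sigma=\arctan$.*

*Proof.* Along a solution $\phi$ of Eq. (6), the derivative of the phase map from $t$ to $t+s$ is at most a constant times

$$|(\phi,\dot\phi)(t)|^2\big/|(\phi,\dot\phi)(t+s)|^2.\tag{C1}$$

For $\eta_0>0$, take the growing Floquet solution. Define $\Sigma(V_*(t))$ to be its phase for $0<t<T$. This phase gains $n\pi$ per period. The ratio (C1) decays exponentially, uniformly when both times stay away from the spikes.

For $\eta_0=0$, take the solution of Theorem 1(b). Define $\Sigma(-1/t)$ to be its phase for $t<0$, and its phase minus $n\pi$ for $t>0$. By Eq. (A2), the value $\Sigma(0)=\arctan(\frac12-\kappa)$ makes $\Sigma$ continuous. On $|t|\ge1/A$, the norm $|(\phi,\dot\phi)|$ is comparable to $e^{\kappa t}|t|^\nu$. Hence (C1) is at most $Ce^{-2\kappa s}(1+As)^{2\nu}$. For $a=0$, use $\phi=e^{\kappa t}$ instead.

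When $\eta=\eta_0$, the chosen solution has voltage $V_*$ in both cases. ∎

### Proof of Theorem 2

We divide time into blocks and show that each block ends in a state to which Lemma 2 applies again.

*Choice of constants.* Call a time $s\in[L,L+1]$ *admissible* for a center $c$ if $|V_c(s)|\le A-1$. Each excursion of $V_c$ outside this bound lasts at most $2/(A-1)$. We can thus fix $A\ge|a|$ so large that the admissible times have measure at least $1/2$, for all $c$ and $L$.

Apply Lemma 3 to $\eta_0$ and to the two endpoints of $K$. Choose $L$ so that the three derivatives are at most $1/4$ for $|c|\le A$ and admissible $s$. These pairs $(c,s)$ form a compact set. Hence there is $\beta>0$ such that the derivatives are at most $1/3$ within distance $\beta$ of the respective points $\Sigma(c)$.

Suppose that $\|Q-Q_c\|_4\le\delta\le1/2$ on $(0,L+1)$. By Chebyshev's inequality, $|Q(s)-Q_c(s)|\le\sqrt\delta$ outside a set of measure $1/4$. Call the remaining admissible times *good*. By continuity of the phase maps, we can fix $\delta$ so that the following hold at every good time.

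1. A neuron with current $\eta_0$ starting at $c$ has fired $m_c(s)$ spikes and has a voltage $c'\in[-A,A]$.
2. The three actual phase maps have derivative at most $1/2$ within $\beta$ of $\Sigma(c)$.
3. For each endpoint of $K$, the image of $\Sigma(c)$ lies within $\beta/2$ of $\Sigma(c')+\pi n\,m_c(s)$.

There is also $C_0\ge1$ such that, at good times, the phase maps for $\eta$ and $\eta_0$ differ by at most $C_0|\eta-\eta_0|$ when $|\eta-\eta_0|\le1$.

Take $\rho$ from Lemma 2 for $L+1$, $A$ and $\delta$. Choose $0<b\le\min(\beta,1)$ so that a phase within $b$ of $\arctan c$, with $|c|\le A$, corresponds to a voltage within $\rho/3$ of $c$. Define the *core* of the network by

$$B=\{j:\ |\eta_j-\eta_0|\le b/(2C_0),\ \ |\arctan V_j(0)-\arctan a|\le b\}.$$

By Markov's inequality, $\sigma=\langle\mu_j\mathbf 1_{j\notin B}\rangle$ tends to zero with $\varepsilon$, uniformly over the networks. We require $\varepsilon\le\rho/3$.

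*Induction.* Add two test neurons whose currents are the endpoints of $K$, starting at their phases $\Sigma(a)$. We construct times $t_0=0$ and $t_{i+1}\in[t_i+L,t_i+L+1]$ at which four conditions hold.

* The reference neuron has a voltage $a_i\in[-A,A]$.
* All core phases lie within $b$ of the reference phase.
* $\langle\log(1+|V_j-a_i|)\mathbf 1_{j\notin B}\rangle\le\rho/3$.
* Each added neuron has phase within $\beta$ of $\Sigma(a_i)+\pi nS(t_i)$.

They hold at $t_0$. If they hold at $t_i$, the restarted network has $\mathcal E\le\rho$ with center $a_i$, so Lemma 2 applies.

At any good time, property 1 restores the first condition. Property 2 bounds the core phase differences by $b/2+C_0\,b/(2C_0)=b$. Properties 2 and 3 restore the fourth condition. For the third, Lemma 1(a) gives

$$\int_0^{L+1}\big\langle\log(1+A+|V_j(t_i+s)|)\,\mathbf 1_{j\notin B}\big\rangle\,ds\le C\sigma,$$

with $C$ independent of $i$ and of the voltages at $t_i$. So the third condition fails on a set of good times of measure at most $3C\sigma/\rho$. For small $\varepsilon$ this is less than $1/4$, and a suitable $t_{i+1}$ exists.

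The same construction, with the existence part of Lemma 2, produces a global solution.

*Spike counts.* Within a block, Lemma 1(a) bounds the number of spikes of the reference neuron and of the two added neurons. The counts of the added neurons therefore differ from $nS(t)$ by a bounded amount. Comparison extends this to all currents in $K$.

If $\eta_0=0$, apply this result to $\eta_-\in\mathcal T_0$ and to a point of $\mathcal T_2$ below $\eta_+$. Comparison gives the two remaining inequalities.

If $\eta_0>0$, Theorem 1 gives $w(\eta_-)<1<w(\eta_+)$. Under the input $Q_c$, the phase gained in time $s$ is $\pi w(\eta)s/T+O(1)$, uniformly in $c$, $s$ and the initial phase. We may require, when choosing $\delta$, that the actual gains for $\eta_\pm$ and $\eta_0$ differ from these by at most $1$ at good times. If $L$ was chosen large enough, the gains for $\eta_+$ and $\eta_-$ in every block are then at least $1+\gamma$ and at most $1-\gamma$ times the reference gain. Summing over blocks and using comparison completes the proof. ∎

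## Appendix D: Lorentzian networks

Again we scale time so that $g=1$.

### Proof of Corollary 1

Put $x=\pi r$ and $W=v+ix$. We first show that the periodic orbits contain points converging to $W=1/8$.

Write $u=v-\frac12$, $e=\eta_0+\frac14$ and $q=J_0/\pi$. The limit of Eqs. (5) is

$$\dot x=2ux,\qquad \dot u=u^2+u+e-x^2+qx.$$

Along its orbits,

$$H=\frac{u^2+x^2+e}{x}-q\log x\qquad\text{satisfies}\qquad \dot H=\frac{2u^2}{x}.$$

The only equilibrium with $x>0$ has $u=0$ and $x^2-qx=e$. Its Jacobian has trace $1$ and determinant $2x(2x-q)>0$, so it is a source. The periodic orbits therefore eventually avoid a fixed neighborhood of it.

Suppose that a subsequence of these orbits stayed in a compact subset of $\{x>0\}$. The limit system would then have a compact invariant set without an equilibrium. LaSalle's principle, applied to $H$, excludes this. So the orbits contain points approaching $\mathbb R\cup\{\infty\}$.

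In the coordinate $z=-1/W$, Eqs. (5) read

$$\dot z=1+(\bar\eta+i\Delta)z^2+(J/\pi-i)\,\frac{z^2\,{\rm Im}\,z}{|z|^2}.$$

This field is Lipschitz near $z=0$. Hence the flows converge on bounded time intervals, uniformly on the compactified half-plane. On the boundary the limit flow is $\dot v=v^2+\eta_0$. For $\eta_0>0$ it carries every boundary point through $1/8$, which proves the claim in that case.

For $\eta_0=0$ it carries every boundary point towards $0$. For any small $b>0$, the periodic orbits then eventually enter the rectangle $|v|\le1/8$, $0<x\le b$. They cannot remain in it, by Bendixson's criterion, since the divergence is $4v-1<0$. The flow points inwards on the top and left sides, so they leave through $v=1/8$. As $b$ is arbitrary, the claim follows.

Start each orbit at such a point. This does not affect firing rates, which under a periodic input depend only on the current. With $a=1/8$ we have $\mathcal E\to0$, so Theorem 2 applies.

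The voltage $V_a$ fires in finite time. By Lemma 2, there is a fixed time within which every neuron with $(\eta,V)$ in a small fixed neighborhood of $(\eta_0,a)$ fires. More than half of the neurons lie in that neighborhood whenever the orbit returns to its starting point. The mean spike count of neurons with currents near $\eta_0$ thus grows linearly. By Theorem 2, so does $S(t)$.

Now fix a small $\epsilon>0$. By Theorem 2, eventually all neurons with currents in $[\eta_0-d_-+\epsilon,\ \eta_0+d_+-\epsilon]$ fire at the reference rate, and this interval contains $\bar\eta$. No neuron with current outside $(\eta_0-d_--\epsilon,\ \eta_0+d_++\epsilon)$ does. A Lorentzian tail beyond distance $d$ has mass $\pi^{-1}\arctan(\Delta/d)\sim\Delta/(\pi d)$. Letting $\epsilon\to0$ gives Eq. (12). ∎

### Proof of Corollary 2

The scaled currents satisfy $\langle|\eta_j-\bar\eta|^{1/2}\rangle=O(\Delta^{1/2})$. Hence $\mathcal E\to0$ with $a=0$. The extreme currents are $\bar\eta\pm\Delta\cot\frac{\pi}{N+1}$, which converge to $\eta_0\pm\lambda$.

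Suppose that $\lambda<\min(d_-,d_+)$. Then all currents eventually lie in a fixed compact subinterval of $\mathcal T_1$, and Theorem 2 bounds all differences of spike counts. If the counts themselves were bounded, then after the last spike Eq. (2) would give

$$\dot v=\langle V_j^2\rangle+\bar\eta\ge v^2+\bar\eta.$$

Since $\bar\eta>0$, the mean voltage would diverge in finite time, forcing another spike. So the network is completely locked.

Suppose instead that $\lambda>\min(d_-,d_+)$ and that the network is completely locked. Neurons with currents near $\eta_0$ have $S_j=S+O(1)$, so $S(t)\to\infty$. By Theorem 2, one of the extreme neurons has $|S_j-S|\ge\gamma S-C$. This contradicts complete locking. ∎
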